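# Statistical and computational limits of recovering linear images of sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an arbitrary linear image $Bx$ of an $s$-sparse signal $x$ can be recovered from the observation $\omega=Ax+\xi$ in Gaussian noise. Juditsky and Nemirovski proposed for this purpose $\ell_1$-minimization with a contrast matrix tuned to the problem. We prove that, for direct observations and for standard random sensing matrices, suitable contrasts make this estimate minimax optimal up to a logarithmic factor, for every $B$ and every norm. For the Euclidean norm and any sensing matrix with the Restricted Isometry property, contrasts computable in polynomial time come within the factor $s^{1/4}$ of the minimax risk, up to logarithms. Under the planted clique conjecture, no polynomial-time estimate lowers the exponent $1/4$, even when $A$ is the identity.

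## 1 Introduction

**The problem** addressed in this paper is the following.

> $(\mathfrak P)$ We observe
> $$\omega=Ax+\xi,\qquad \xi\sim\mathcal N(0,I_m).\tag{1}$$
> The matrix $A=[a_1,\dots,a_n]\in\mathbf R^{m\times n}$ is known, and $x$ belongs to the set $\mathcal X^s$ of vectors with at most $s$ nonzero entries. For a given $B=[b_1,\dots,b_n]\in\mathbf R^{\nu\times n}$, we want to estimate $Bx$ in a given norm $\|\cdot\|$.

Juditsky and Nemirovski [12] treat $(\mathfrak P)$ by the *polyhedral estimate* $B\widehat x_H$, where
$$\widehat x_H\in\mathop{\rm Argmin}_v\{\|v\|_1:\ \|H^T(\omega-Av)\|_\infty\le1\}.\tag{2}$$
They bound its risk and minimize their bounds over the *contrast matrix* $H$ by convex programming. They do not compare the outcome with the minimax risk. This leaves two questions. Is some estimate of the form (2) nearly minimax? How close to the minimax risk can one get in polynomial time?

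**Related work.** For convex signal sets, optimality and tractability are known to go together in two situations. One is the estimation of a linear form [8]. The other is the case where the signal set and the unit ball of the conjugate norm are ellitopes or spectratopes [10]. Contrast design beyond this case is studied in [11].

For sparse signals, minimax results concern particular targets. Examples are the signal itself [4, 5], a linear form under direct observations [6, 21], and a linear form under random design [3]. L. Zhang [22] obtains nearly minimax estimates of $Ax$ over $\ell_q$-balls by splitting the target into a part estimated linearly and a remainder with short columns. We use a splitting of the same kind.

Computational lower bounds are known for sparse regression with ill-conditioned $A$ [23], for certifying the Restricted Isometry property (RIP) [19], and for denoising over a specially built convex body [15]. Our reduction from planted clique follows the line started in [1], and borrows from [2, 14] the conversion of edges into Gaussian variables. In our hard instances $A=I$, and all the difficulty comes from $B$.

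**Our contribution.** We answer both questions.

1. *A nearly minimax estimate of the form (2) exists for every $B$ and every norm* (Theorem 5.1). We require RIP and a quotient property of $A$. Both hold for $A=I$, and for Gaussian and random Hadamard matrices with $s$ up to $m/\mathrm{polylog}\,n$. The target and the norm may be chosen after $A$ is drawn. RIP alone does not suffice for our bound (Proposition 5.2).
2. *In the Euclidean norm, the price of polynomial time is $s^{1/4}$.* An explicit design attains this factor, up to logarithms, for every $B$ and every RIP matrix (Theorem 4.1). Under the planted clique conjecture, no polynomial-time estimate of any form attains a smaller power of $s$ (Theorem 4.2).

Our setting is narrower than that of [12]: the noise is Gaussian, $x$ itself is sparse, and there is no additional convex constraint. The contrast in item 1 comes from an existence proof and may have exponentially many columns.

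**Organization of the paper.** Section 2 collects definitions and standard facts. Section 3 gives two lower bounds on the minimax risk, valid for all $A$. Section 4 deals with polynomial-time estimates, and Section 5 with arbitrary norms. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 Risk

Below, $C$ and $c$ are positive absolute constants which may change from line to line. We write $\|\cdot\|_F$ for the Frobenius norm and $\|z\|_{s,1}$ for the sum of the $s$ largest magnitudes of entries of $z$. The matrix $A_S$ consists of the columns of $A$ indexed by $S$, and $A_S^+$ is its pseudoinverse.

Since $\mathcal X^s$ is a cone, we can and do normalize $A$ so that $\|a_i\|_2\le1$ for all $i$. We fix $\epsilon\in(0,1/8]$ and put
$$\chi=\sqrt{2\ln(2(m+n)/\epsilon)},\qquad L=\lceil2\log_2(2s)\rceil .$$
The risk of a possibly randomized estimate $\widehat w$ is
$$\mathrm{Risk}_\epsilon[\widehat w]=\inf\big\{\rho:\ \mathrm{Prob}\{\|\widehat w(Ax+\xi)-Bx\|>\rho\}\le\epsilon\ \ \forall x\in\mathcal X^s\big\}.$$
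Its infimum over all estimates is the minimax risk $\mathfrak R_\epsilon$. We compare everything with $\mathfrak R:=\mathfrak R_{1/8}\le\mathfrak R_\epsilon$. To exclude trivial cases, we assume $0<\mathfrak R<\infty$.

### 2.2 Polyhedral estimates

The *weight* of $H=[h_1,\dots,h_M]$ is $\sum_j\mathrm{Prob}\{|h_j^T\xi|>1\}$. We call $H$ *admissible* if its weight is at most $\epsilon$. This is the notion of [12], except that the tolerance need not be shared equally among the columns. A matrix with at most $m+n$ columns of length at most $1/\chi$ has weight at most $\epsilon/2$.

Let $\mathcal Z=\{z:\|z\|_1\le2\|z\|_{s,1}\}$. When $\|H^T\xi\|_\infty\le1$, the signal $x$ is feasible in (2). The error $z=\widehat x_H-x$ then lies in $\mathcal Z$ and satisfies $\|H^TAz\|_\infty\le2$ [12, Observation 2.1]. Hence, for admissible $H$,
$$\mathrm{Risk}_\epsilon[B\widehat x_H]\le\mathfrak r[H]:=\sup\{\|Bz\|:\ z\in\mathcal Z,\ \|H^TAz\|_\infty\le2\}.\tag{3}$$

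A *localizer* is a matrix $H_0$ of weight at most $\epsilon/2$, together with a number $\varrho\ge2\chi$, such that
$$z\in\mathcal Z,\ \ \|H_0^TAz\|_\infty\le2\quad\Longrightarrow\quad\|z\|_1\le\varrho s.$$
A way to build and certify localizers by convex programming is given in [12, Section 4.2]. RIP provides another source. We say that $A$ is $\mathrm{RIP}(N,\kappa)$ if
$$\kappa^{-1}\|z\|_2\le\|Az\|_2\le\|z\|_2\quad\text{for all $N$-sparse }z .$$
We allow $N>n$, so that the identity is $\mathrm{RIP}(N,1)$ for every $N$.

### 2.3 Starting points

The next three facts are standard. Their proofs are recalled in the appendix.

**Observation 2.1.** *If $A$ is $\mathrm{RIP}(N,\kappa)$, then for all $z$*
$$\|Az\|_2\le\|z\|_2+\frac{\|z\|_1}{\sqrt N},\qquad\|z\|_2\le\kappa\|Az\|_2+\frac{2\kappa\|z\|_1}{\sqrt N}.\tag{4}$$
*If also $N\ge64\kappa^2s$, then $H_0=A/\chi$ is a localizer with $\varrho=32\kappa^2\chi$.*

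**Observation 2.2.** *Let $|S|\le s$ and $F_S=B_SA_S^+$. Then $F_SA_S=B_S$ and $\mathbf E\|F_S\xi\|^2\le C\mathfrak R^2$.*

**Observation 2.3.** *From $\omega$ one can generate $J$ independent observations of $Ax$ with noise $\mathcal N(0,JI_m)$. For $\eta\le1/8$ one has $\mathfrak R_\eta\le C\sqrt{\ln(1/\eta)}\,\mathfrak R$.*

We also use two published theorems.

**(RV)** ([16]; [9, Theorem 12.31].) Let $\Phi\in\mathbf R^{q\times n}$ have i.i.d. rows $\phi^T$ with $\|\phi\|_\infty\le1$ and $\mathbf E\phi\phi^T=I_n$, and let $q\ge Ck\ln^4n$. Then, with probability tending to one as $n\to\infty$,
$$\tfrac q2\|z\|_2^2\le\|\Phi z\|_2^2\le\tfrac{3q}2\|z\|_2^2\quad\text{for all $k$-sparse }z.$$

**(T)** ([18, Theorem 2].) Let $p(\cdot)$ be a seminorm on $\mathbf R^m$ with $\mathbf E\,p(\xi)\le1$. There are vectors $t_1,t_2,\dots$ with $\|t_j\|_2\le C/\sqrt{\ln(j+1)}$ such that $p(u)\le\sup_j|t_j^Tu|$ for all $u$.

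## 3 Lower bounds on the minimax risk

In this section $A$ is subject only to the normalization $\|a_i\|_2\le1$.

### 3.1 Splitting off a linear part

The first bound says that $B$ is the sum of a part which can be estimated linearly and a part with short columns. Its proof uses Maurey's sampling argument.

**Proposition 3.1.** *For $\|\cdot\|=\|\cdot\|_2$ one has*
$$\mathrm{Lin}:=\min_{F\in\mathbf R^{\nu\times m}}\Big\{\|F\|_F^2+s\max_i\|b_i-Fa_i\|_2^2\Big\}\le C\mathfrak R^2.\tag{5}$$

**Proof.** Let $F$ be optimal, $r_i=b_i-Fa_i$, and $\rho=\max_i\|r_i\|_2$. The optimality condition reads
$$F=s\sum_ip_ir_ia_i^T,$$
where $p$ is a probability vector supported on $\{i:\|r_i\|_2=\rho\}$.

Draw $i_1,\dots,i_s$ independently from $p$. Let $S$ be the set of drawn indices, and $\widehat F=\sum_lr_{i_l}a_{i_l}^T$. Then $\mathbf E\widehat F=F$ and
$$\mathbf E\|\widehat F\|_F^2\le\|F\|_F^2+s\rho^2=\mathrm{Lin}.$$
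By Observation 2.2, $F_Sa_{i_l}=b_{i_l}$ and $\|F_S\|_F\le C\mathfrak R$. Therefore
$$\mathrm{Lin}=s\sum_ip_ir_i^T(r_i+Fa_i)=\mathbf E\sum_lr_{i_l}^Tb_{i_l}=\mathbf E\,\mathrm{Tr}(\widehat F^TF_S)\le C\mathfrak R\sqrt{\mathrm{Lin}}.\qquad\square$$

### 3.2 Dense perturbations

The second bound involves vectors which need not be sparse. We represent such a vector as the difference of the means of two sparse priors which are hard to tell apart. The priors are built by moment matching, as in [13].

**Proposition 3.2.** *For every norm $\|\cdot\|$ and every $z\in\mathbf R^n$,*
$$\|Bz\|\le C\mathfrak R\,\big(\|Az\|_2+L\|z\|_1/s\big).\tag{6}$$

**Proof.** By homogeneity, it suffices to show that $\|Bz\|\le C\mathfrak R$ when $\|Az\|_2\le1$ and $\|z\|_1\le s/(16L)$.

**1°.** Choose $u$ of unit conjugate norm with $u^TBz=\|Bz\|$, and put $g=B^Tu$. The form $g^Tx$ has an estimate $\widehat g$ with $\frac18$-risk at most $2\mathfrak R$. Proposition 3.1, applied to the one-row matrix $g^T$, gives
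$$g=A^Tf+r,\qquad\|f\|_2^2+s\|r\|_\infty^2\le C\mathfrak R^2.\tag{7}$$
Since $|f^TAz|\le C\mathfrak R$, it remains to bound $r^Tz$.

**2°.** Bernstein's inequality states that $|P'(0)|\le L\max_{[-1,1]}|P|$ for polynomials of degree at most $L$. By the Hahn–Banach theorem, there is a signed measure $\mu$ on $[-1,1]$, of total variation at most $L$, such that $\int P\,d\mu=P'(0)$ for these polynomials.

Let $\mu_i$ be the image of $\mu$ under $t\mapsto te_i$, and let $\Pi_1-\Pi_0$ be the Jordan decomposition of $\sum_iz_i\mu_i$. Each of $\Pi_0,\Pi_1$ has mass at most $s/16$. For $\lambda\in[0,1]$, let $V_\lambda$ be the sum of the points of a Poisson process with intensity $\lambda\Pi_1+(1-\lambda)\Pi_0$. Then
$$\mathbf EV_1-\mathbf EV_0=z,\qquad\mathrm{Prob}\{V_\lambda\notin\mathcal X^s\}\le\tfrac1{16},\qquad\mathrm{Var}(r^TV_\lambda)\le s\|r\|_\infty^2.\tag{8}$$

**3°.** For measurable $\phi$ with $|\phi|\le1$, put
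$$\Psi(\lambda)=\mathbf E\phi\big(A(V_\lambda-\lambda z)+\xi\big),\qquad\psi_i(t)=\mathbf E\phi\big(A(V_\lambda-\lambda z)+ta_i+\xi\big).$$
Differentiating in the Poisson intensity and in the shift, and using $\int d\mu=0$, we get
$$\Psi'(\lambda)=\sum_iz_i\Big[\int\psi_i\,d\mu-\psi_i'(0)\Big].$$
The $k$-th Hermite polynomial has Gaussian $L_2$-norm $\sqrt{k!}$, so $|\psi_i^{(k)}|\le\sqrt{k!}$. On $[-1,1]$, the function $\psi_i$ thus differs from its Taylor polynomial of degree $L$ by at most $((L+1)!)^{-1/2}\le1/s$. Hence $|\Psi'|\le L\|z\|_1/s\le1/16$.

A shift by $Az$ changes the law of $\xi$ by at most $1/\sqrt{2\pi}$ in total variation. Consequently, the laws of $AV_0+\xi$ and $AV_1+\xi$ are at total variation distance at most $\frac1{32}+\frac1{\sqrt{2\pi}}<\frac12$.

**4°.** Let $T(\omega)=\widehat g(\omega)-f^T\omega$. For $\omega=AV_j+\xi$, $j\in\{0,1\}$, we have
$$T-r^T\mathbf EV_j=(\widehat g-g^TV_j)-f^T\xi+r^T(V_j-\mathbf EV_j).$$
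By (7), (8) and Chebyshev's inequality, $T$ falls in the interval $r^T\mathbf EV_j\pm C\mathfrak R$ with probability at least $3/4$. By 3°, these two intervals must intersect. Thus $|r^Tz|\le2C\mathfrak R$. $\square$

## 4 Recovering a linear image in polynomial time

Throughout this section, $\|\cdot\|=\|\cdot\|_2$.

### 4.1 Designing the estimate

Given a localizer $(H_0,\varrho)$, we build the contrast in three steps.

1. Find an optimal solution $F$ of (5), and put $B'=B-FA=[r_1,\dots,r_n]$.
2. Let $H_1=[v_1,\dots,v_m]/\chi$, where the $v_j$ form an orthonormal eigenbasis of $F^TF$.
3. For $i\le n$, put $g_i=(B')^Tr_i$ and solve
$$\varsigma_i=\min_f\big\{\|f\|_2+s\|g_i-A^Tf\|_\infty\big\}.\tag{9}$$
Let $f_i$ be optimal. The matrix $H_2$ has the columns $f_i/(\chi\|f_i\|_2)$, with zero $f_i$ omitted.

The matrix $H=[H_0,H_1,H_2]$ is admissible. Steps 2 and 3 adapt the designs of [12, Sections 5.1 and 4.2]. Step 1 decides which part of $B$ each of them handles. All the problems involved are explicit convex programs, and solving them within a factor 2 changes only the constants below.

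### 4.2 Risk analysis

**Theorem 4.1.** *For all $A$ and $B$ and every localizer, the contrast just built satisfies*
$$\mathfrak r[H]\le\varrho\Big(\|F\|_F+\sqrt{s\max_i\varsigma_i}\Big)\le C\varrho\sqrt L\,s^{1/4}\,\mathfrak R.\tag{10}$$
*In particular, if $A$ is $\mathrm{RIP}(N,\kappa)$ with $N\ge64\kappa^2s$, there is a polynomial-time polyhedral estimate with*
$$\mathrm{Risk}_\epsilon[B\widehat x_H]\le C\kappa^2\chi\sqrt L\,s^{1/4}\,\mathfrak R_\epsilon .$$

**Proof.** Let $z$ be feasible in (3), so that $\|z\|_1\le\varrho s$. The block $H_1$ gives
$$\|FAz\|_2\le2\chi\|F\|_F\le\varrho\|F\|_F .$$
The block $H_2$ gives
$$|g_i^Tz|\le2\chi\|f_i\|_2+\varrho s\|g_i-A^Tf_i\|_\infty\le\varrho\varsigma_i .$$
Hence $\|B'z\|_2^2=\sum_iz_i\,g_i^Tz\le\varrho^2s\max_i\varsigma_i$. This proves the first inequality in (10).

By Proposition 3.1, $\|F\|_F\le C\mathfrak R$ and $\|r_i\|_2\le C\mathfrak R/\sqrt s$. The dual of (9) is
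$$\varsigma_i=\max\{r_i^TB'y:\ \|Ay\|_2\le1,\ \|y\|_1\le s\}.$$
For every such $y$, Proposition 3.2 gives $\|B'y\|_2\le\|By\|_2+\|F\|_F\le CL\mathfrak R$. Thus $s\varsigma_i\le CL\sqrt s\,\mathfrak R^2$, and the second inequality follows. The last claim follows from Observation 2.1. $\square$

### 4.3 The exponent 1/4 cannot be improved

We use the planted clique conjecture in the following form.

> **(PC)** Fix $\delta\in(0,1/2)$. No randomized polynomial-time test distinguishes the random graph $G(M,1/2)$ from the same graph with a clique planted on $\lfloor M^{1/2-\delta}\rfloor$ random vertices, with the sum of error probabilities at most $1/3$ for all large $M$.

An algorithm reads polynomially many digits of $\omega$. The reduction below can generate these digits with total variation error $o(1)$, cf. [14], so we describe it with real numbers.

**Theorem 4.2.** *Assume (PC), and fix $\alpha\in(0,1/4)$ and $b>0$. Let $A=I_n$. No randomized polynomial-time algorithm with input $(B,s,\omega)$ returns an estimate satisfying*
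$$\mathrm{Risk}_{1/8}[\widehat w]\le b\,s^{1/4-\alpha}\ln^b(2n)\,\mathfrak R\tag{11}$$
*for all $s$ and all matrices $B$ with entries $\pm1$.*

**Proof.** Put $k=\lfloor M^{(1-\alpha)/2}\rfloor$ and $q=\lfloor M/3\rfloor$. Let $G^0$ be the $\pm1$ adjacency matrix of $G(M,1/2)$. The input $G$ is obtained from $G^0$ by setting to $1$ the entries within a set $K$. Under the null hypothesis $K$ is empty. Under the alternative it is a random set of $k$ vertices.

Fix disjoint vertex sets $W_0,W_1,W_2$ of size $q$, and put $K_j=K\cap W_j$. Under the alternative, $|K_j|\ge k/4$ for all $j$ with probability $1-o(1)$.

**1°. The target.** Let $s=k^2$ and $n=q^2$. Index the entries of signals by $W_1\times W_2$, and set
$$B_{r,(i,j)}=G_{ri}G_{rj},\qquad r\in W_0 .$$
We claim that under either hypothesis, with probability $1-o(1)$,
$$\mathfrak R\le C\sqrt{qs\ln q}.\tag{12}$$

Define $B^0$ from $G^0$ in the same way. Its rows are i.i.d., have entries $\pm1$, and have identity second moment matrix. Since $s\le M^{1-\alpha}$, (RV) shows that, with probability $1-o(1)$, $\|B^0z\|_2\le\sqrt{2q}\|z\|_2$ for all $s$-sparse $z$.

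An entry of $\Delta=B-B^0$ can be nonzero only if $r\in K_0$ and, in addition, $i\in K_1$ or $j\in K_2$. Therefore $\|\Delta\|_F^2\le8k^2q=8sq$.

Let $\widetilde x$ be the soft thresholding of $\omega$ at level $\chi$, taken with $\epsilon=1/8$. With probability at least $15/16$, the vector $\widetilde x-x$ is $s$-sparse with entries at most $2\chi$ in magnitude. Also, $\|\Delta\xi\|_2\le4\|\Delta\|_F$ with probability at least $15/16$. The estimate $B^0\widetilde x+\Delta\omega$ has error $B^0(\widetilde x-x)+\Delta\xi$, and (12) follows. This estimate serves only to bound $\mathfrak R$; the reduction does not compute it.

**2°. The observation.** Let $\tau=1/\ln q$, and let $\varphi$ be the standard normal density. Let $p_+$ be the density of $\mathcal N(\tau,1)$ conditioned on $(-\infty,1/(2\tau)]$. On this ray, $\varphi(t-\tau)/\varphi(t)\le e^{1/2}$. Hence $p_+\le2\varphi$ for large $q$, and $p_-=2\varphi-p_+$ is a density. Both can be sampled by rejection from $\varphi$. The total variation distance between $p_+$ and $\mathcal N(\tau,1)$ is at most $e^{-c\ln^2q}$.

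For $(i,j)\in W_1\times W_2$, draw $\omega_{ij}$ from $p_+$ if $G_{ij}=1$ and from $p_-$ otherwise. Condition on $K$ and on the rows of $G^0$ indexed by $W_0$. This fixes $B$. The conditional law of $\omega$ is within $o(1)$ in total variation of the law of $x+\xi$, where
$$x=\tau\mathbf 1_{K_1\times K_2}\in\mathcal X^s .$$

**3°. The test.** Under the null hypothesis, $Bx=0$. Under the alternative, $[Bx]_r=\tau|K_1||K_2|$ for $r\in K_0$. Thus $\|Bx\|_2\ge\tau k^{5/2}/32$ with probability $1-o(1)$.

By (11) and (12), with probability at least $7/8-o(1)$,
$$\|\widehat w-Bx\|_2\le Cb\,k^{3/2-2\alpha}\sqrt{q\ln q}\,\ln^b(2n).$$
The right-hand side is $o(\tau k^{5/2})$, because $(1-\alpha)(1+2\alpha)>1$. Declare that a clique is present when $\|\widehat w\|_2>\tau k^{5/2}/64$. The sum of error probabilities is at most $1/4+o(1)$, which contradicts (PC). $\square$

## 5 Recovering a linear image in an arbitrary norm

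We now drop the requirement of polynomial time and allow any norm.

### 5.1 Assumptions and result

For $z\in\mathbf R^n$, let $z^\sharp$ be a solution of $Av=Az$ of least $\ell_1$-norm. Ties are broken by the Euclidean norm. We assume the following.

**A.1.** $A$ is $\mathrm{RIP}(N,\kappa)$ with $N\ge64\kappa^2s$.

**A.2.** For some $\beta\ge1$, one has $\|z^\sharp\|_1\le\beta\sqrt N\,(1+\|Az\|_2)$ whenever $\|z\|_1\le s$.

A.2 is a weak form of the quotient property of [20]. It always holds with $\beta=\max[1,s/\sqrt N]$. In particular, $\kappa=\beta=1$ for direct observations.

If the nonzero singular values of $A$ are at least $c\sqrt{n/m}$, then
$$\|z^\sharp\|_1\le\sqrt n\,\|A^+Az\|_2\le C\sqrt m\,\|Az\|_2 .$$
In this case A.2 holds for all $s$ with $\beta=\max[1,C\sqrt{m/N}]$. With high probability, this covers the following matrices, suitably scaled, with $\kappa\le C$:

- Gaussian matrices with $n\ge2m$, for which $N\ge cm/\ln n$ [9, Chapter 9];
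- matrices of $m$ random rows of a Hadamard matrix, for which $N\ge cm/\ln^4n$ by (RV).

**Theorem 5.1.** *Under A.1 and A.2, for every $B$ and every norm there is an admissible $H$ such that*
$$\mathfrak R_\epsilon\le\mathrm{Risk}_\epsilon[B\widehat x_H]\le\mathfrak r[H]\le C\kappa^3\beta\chi L^2\,\mathfrak R_\epsilon .$$

For Gaussian $A$, the factor is $O(\ln^3(n/\epsilon))$ in the whole range $s\le cm/\ln n$.

The plan of the proof is as follows. If no good contrast exists, duality yields a random vector in an $\ell_1$-ball whose image under $A$ is sub-Gaussian. We round it to a sparse signal, observe that signal, and pass to the posterior mean. Such a step moves the image under $B$ by little more than $\mathfrak R$, and roughly halves the energy of the image under $A$. After $L$ steps, Proposition 3.2 applies.

### 5.2 Building bricks

The duality argument in the first lemma is that of Dadush, Garg, Lovett and Nikolov [7].

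**Lemma 5.1.** *For a compact set $T\subset\mathbf R^n$, at least one of the following holds.*

(i) *There is $H_1$ of weight at most $\epsilon/2$ with $\|H_1^TAz\|_\infty>c_0/\chi$ for all $z\in T$. Here $c_0\in(0,1]$ is an absolute constant.*

(ii) *There is a random vector $Z\in T$ with*
$$\mathbf E\,e^{\theta^TAZ}\le8\,e^{\|\theta\|_2^2/2}\qquad\forall\theta\in\mathbf R^m.\tag{13}$$

**Proof.** Let $f_\theta(u)=e^{-\|\theta\|_2^2/2}\cosh(\theta^Tu)$. If (ii) fails, every distribution on $T$ has $\mathbf Ef_\theta(AZ)>4$ for some $\theta$. By weak compactness, finitely many $\theta$ suffice. The minimax theorem then gives a convex combination $f$ of the $f_\theta$ with $f(Az)>4$ on $T$.

The function $f$ is convex and even, with $f(0)\le1$ and $\mathbf Ef(\xi)=1$. So $\{f\le4\}$ is the unit ball of a seminorm $p$, and has Gaussian measure at least $3/4$. It follows that $\mathbf E\,p(\xi)\le C$, while $p(Az)>1$ on $T$.

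By (T), there are $t_j$ with $\|t_j\|_2\le C/\sqrt{\ln(j+1)}$ and $\sup_j|t_j^TAz|>1$ on $T$. As $t_j\to0$ and $T$ is bounded, finitely many $t_j$ suffice. Let $H_1$ have the columns $c_0t_j/\chi$. For small $c_0$, its weight is at most $\sum_{j\ge1}(j+1)^{-2\chi^2}\le\epsilon/2$. $\square$

The *rounding* of $z\in\mathbf R^n$ is the random vector $V$ with independent entries defined as follows. If $|z_i|\ge1$, then $V_i=z_i$. Otherwise $V_i=\mathrm{sign}(z_i)$ with probability $|z_i|$, and $V_i=0$ with the remaining probability. Thus $\mathbf EV=z$, and the expected number of nonzero entries is at most $\|z\|_1$.

Let $Q_z$ be the law of $Y=AV+\xi$, and let KL denote the Kullback–Leibler divergence. The energy of $V$ can be far larger than that of $z$. The next lemma shows that this extra energy reveals little about $z$.

**Lemma 5.2.** *Under A.1, for $\|z\|_1\le s$,*
$$\mathbf E\|B(V-z)\|\le C\mathfrak R,\qquad\mathrm{KL}(Q_z\,\|\,Q_0)\le\frac e2\Big(\|z\|_2+\frac{\|z\|_1}{\sqrt N}\Big)^2.$$

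**Proof.** For $|S|\le s$, the vector $A_S^+\xi$ has covariance $(A_S^TA_S)^{-1}\succeq I$. Let $\varepsilon$ be a vector of independent random signs. Comparing it with a Gaussian vector and using Observation 2.2, we get
$$\mathbf E\|B_S\varepsilon\|\le\sqrt{\pi/2}\;\mathbf E\|B_SA_S^+\xi\|\le C\mathfrak R .$$
Let $V'$ be an independent copy of $V$. Given its support, $V-V'$ is a vector of independent signs. The support has expected size at most $2s$. Splitting it into sets of size at most $s$ gives
$$\mathbf E\|B(V-z)\|\le\mathbf E\|B(V-V')\|\le C\mathfrak R.$$

For the second bound, let $\overline V=\mathbf E[V|Y]$. We claim that
$$\mathbf E\overline V_i^2\le e\,z_i^2.\tag{14}$$
Only the case $p:=|z_i|<1$ needs a proof. By Jensen's inequality, the left-hand side can only grow if we also condition on $V_j$, $j\ne i$. We then observe $V_ia_i+\xi$. Let $f_0$ and $f_1$ be its densities when $V_i=0$ and when $V_i\ne0$. By convexity of $t\mapsto1/t$,
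$$\mathbf E\overline V_i^2\le p^2\int\frac{f_1^2}{pf_1+(1-p)f_0}\le p^2\Big(p+(1-p)e^{\|a_i\|_2^2}\Big)\le e\,p^2 .$$

The gradient of $\ln(dQ_z/dQ_0)$ at $Y$ equals $A\overline V$. The Gaussian logarithmic Sobolev inequality therefore gives
$$\mathrm{KL}(Q_z\|Q_0)\le\tfrac12\mathbf E\|A\overline V\|_2^2.$$
It remains to apply the first inequality of (4) to $\overline V$, and then Minkowski's inequality and (14). $\square$

### 5.3 Putting things together

**Proposition 5.1.** *Assume A.1 and A.2. Let $Z$ satisfy (13), and let $\|Z\|_1\le s$ and $\|BZ\|=\rho$ almost surely. Then $\rho\le C\kappa\beta L^2\mathfrak R$.*

**Proof.** Put $\gamma=1/(300\kappa\beta)$ and $Z_0=\gamma Z$. For $k=0,\dots,L-1$, let $V_k$ be a rounding of $Z_k^\sharp$, let $Y_k=AV_k+\xi_k$ with fresh noise $\xi_k$, and set
$$Z_{k+1}=\mathbf E[Z_k^\sharp\,|\,Y_k].$$
We have $AZ_k^\sharp=AZ_k$ and $\|Z_k^\sharp\|_1\le\|Z_k\|_1$. Jensen's inequality therefore shows that, for all $k$,
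$$\|Z_k\|_1\le s/300,\qquad\mathbf E\,e^{\theta^TAZ_k}\le8\,e^{\gamma^2\|\theta\|_2^2/2}\quad\forall\theta.\tag{15}$$

**1°. The energy $E_k=\mathbf E\|AZ_k\|_2^2$ contracts.** We bound it by mutual information, in the manner of [17]. Let $\mathcal D(Y_k)$ be the divergence of the conditional law of $Z_k$ given $Y_k$ from the law of $Z_k$. By the Donsker–Varadhan inequality and (15),
$$\theta^TAZ_{k+1}\le\mathcal D(Y_k)+\ln8+\gamma^2\|\theta\|_2^2/2\qquad\forall\theta.$$
Take $\theta=AZ_{k+1}/\gamma^2$ and average. This yields
$$E_{k+1}\le2\gamma^2\big[I(Z_k;Y_k)+\ln8\big].$$
By (4) and A.2,
$$\|Z_k^\sharp\|_2+\|Z_k^\sharp\|_1/\sqrt N\le4\kappa\beta\,(1+\|AZ_k\|_2).$$
Lemma 5.2 now gives
$$I(Z_k;Y_k)\le\mathbf E\,\mathrm{KL}(Q_{Z_k^\sharp}\|Q_0)\le44\kappa^2\beta^2(1+E_k).$$
Hence $E_{k+1}\le(1+E_k)/2$. Since $E_0\le s^2$, we get $E_L\le2$. Proposition 3.2 then implies
$$\mathbf E\|BZ_L\|\le CL\mathfrak R.\tag{16}$$

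**2°. Each step moves $BZ_k$ little.** The vector $Z_k-Z_k^\sharp$ lies in the kernel of $A$ and has $\ell_1$-norm at most $s$. By Proposition 3.2,
$$\|B(Z_k-Z_k^\sharp)\|\le D:=CL\mathfrak R .$$
Let $P=\gamma\rho$. If $P\le LD$, we are done. Otherwise, by induction,
$$\|BZ_k^\sharp\|\le P+(k+1)D\le2P\qquad\text{for }k<L.$$

Put $\eta=1/(48L)$. By Observation 2.3, there is an estimate $\widehat w$ with $\eta$-risk at most $CL\mathfrak R$. Since $L\le2s$, we also have
$$\mathrm{Prob}\{V_k\notin\mathcal X^s\}\le\frac{(s/300)^s}{s!}\le\Big(\frac e{300}\Big)^s\le\eta .$$
Let $\widetilde w=\widehat w(Y_k)$ if this vector has norm at most $4P$, and $\widetilde w=0$ otherwise. Then
$$\|\widetilde w-BZ_k^\sharp\|\le\min\big[\|\widehat w(Y_k)-BZ_k^\sharp\|,\,6P\big].$$
With the first bound of Lemma 5.2, this gives
$$\mathbf E\|\widetilde w-BZ_k^\sharp\|\le CL\mathfrak R+12\eta P.$$
By Jensen's inequality, $\mathbf E\|\widetilde w-BZ_{k+1}\|$ obeys the same bound. Thus
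$$\mathbf E\|B(Z_k-Z_{k+1})\|\le CL\mathfrak R+P/(2L).$$

Summing over $k<L$ and using (16), we obtain $P=\mathbf E\|BZ_0\|\le CL^2\mathfrak R+P/2$. $\square$

**Proof of Theorem 5.1.** Let $\rho$ be twice the bound of Proposition 5.1, and let
$$T=\{z:\|z\|_1\le s,\ \|Bz\|=\rho\}.$$
Alternative (ii) of Lemma 5.1 is impossible for this set, so (i) provides a matrix $H_1$. Let $H=[H_0,H_1]$, where $(H_0,\varrho)$ is the localizer of Observation 2.1. This matrix is admissible.

Suppose that $z$ is feasible in (3) and $\|Bz\|\ge\varrho\rho/c_0$. Then $z'=\rho z/\|Bz\|$ belongs to $T$, and
$$\|H_1^TAz'\|_\infty\le2c_0/\varrho\le c_0/\chi .$$
This contradicts (i). Hence $\mathfrak r[H]\le\varrho\rho/c_0\le C\kappa^3\beta\chi L^2\mathfrak R$. $\square$

### 5.4 The role of the quotient property

RIP of order $s^2$ implies A.2 with $\beta=1$. If A.2 is dropped, no smaller power of $s$ keeps the bound (3) nearly minimax.

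**Proposition 5.2.** *For every $\alpha\in(0,1)$ there is $\alpha'>0$ with the following property. For infinitely many $s$ there exist a matrix $A$ of size polynomial in $s$ which is $\mathrm{RIP}(N,6)$ with $N\ge s^{2-\alpha}$, a matrix $B$, and a norm, such that*
$$\mathfrak r[H]\ge s^{\alpha'}\mathfrak R\quad\text{for every admissible }H.$$

The proof is in the appendix. In the example, quadratic statistics of $\omega$ locate the support of a signal which linear contrasts do not detect.

## Appendix A. Miscellaneous proofs

**Proof of Observation 2.1.** Split $z$ into blocks $z^0,z^1,\dots$ of $N$ entries, in order of decreasing magnitude. Then $\sum_{j\ge1}\|z^j\|_2\le\|z\|_1/\sqrt N$. Applying RIP to each block gives (4).

Let $z\in\mathcal Z$ and $N\ge64\kappa^2s$. By (4),
$$\|z\|_1\le2\sqrt s\|z\|_2\le2\kappa\sqrt s\|Az\|_2+\|z\|_1/2 .$$
If $\|A^TAz\|_\infty\le2\chi$, it follows that $\|z\|_1^2\le16\kappa^2s\|Az\|_2^2\le32\kappa^2\chi s\|z\|_1$. $\square$

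**Proof of Observation 2.2.** Since $\mathfrak R<\infty$, we have $\ker A_S\subset\ker B_S$. This means that $F_SA_S=B_S$.

Under the prior $\mathcal N(0,t^2I)$ on signals supported on $S$, the posterior of $Bx$ is Gaussian. Its covariance does not depend on $\omega$, and tends to $F_SF_S^T$ as $t\to\infty$. Anderson's inequality then gives $\mathrm{Prob}\{\|F_S\xi\|\le2\mathfrak R\}\ge7/8$. Finally, the $L_2$-norm of a seminorm of a Gaussian vector is at most $C$ times its median. $\square$

**Proof of Observation 2.3.** Let $\zeta_1,\dots,\zeta_J$ be independent $\mathcal N(0,I_m)$ vectors with average $\bar\zeta$. The vectors $\omega+\sqrt J(\zeta_j-\bar\zeta)$ are the required observations.

By scaling, each of them yields an estimate within $2\sqrt J\mathfrak R$ of $Bx$ with probability at least $7/8$. Select an estimate which is within $4\sqrt J\mathfrak R$ of more than half of them. By Hoeffding's inequality, with probability at least $1-e^{-cJ}$ such an estimate exists and has error at most $6\sqrt J\mathfrak R$. $\square$

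**Proof of Proposition 5.2.** Fix an integer $j\ge6$ with $2j/(j+5)\ge2-\alpha$. Let $d$ be a large power of 2, and put
$$s=d^{j+5},\qquad N=d^{2j},\qquad q=d^4,\qquad\delta=\sqrt{dq}/s .$$
In this proof, $\lesssim$ hides powers of $\ln s$.

**1°. The data.** Sample $m_0=\lceil CN\ln^4s\rceil$ rows of the Sylvester–Hadamard matrix of order $s^3$, and divide them by $4\sqrt{m_0}$. By (RV), with high probability the resulting matrix $A_0$ satisfies
$$\|z\|_2/6\le\|A_0z\|_2\le\|z\|_2/2\quad\text{for all $N$-sparse }z.$$
With high probability the constant row is not sampled, so that $A_0\mathbf 1=0$. Fix $A_0$ with both properties.

A signal consists of $q^2$ groups of $s^3$ entries, indexed by $(i,a)\in\{1,\dots,q\}^2$. Let $Bx$ be the vector of group sums, and let
$$A=\begin{bmatrix}\mathrm{Diag}(A_0,\dots,A_0)\\ \delta B\end{bmatrix}.$$
Since $\delta\sqrt N=d^{-5/2}$, this matrix is $\mathrm{RIP}(N,6)$.

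Identify the field of $2q$ elements with $\{1,\dots,q\}\times\{\pm1\}$, and fix $q$ of its points. Let $\pi$ be a polynomial of degree less than $d$ over this field, taking the value $(a(i),\varepsilon(i))$ at the $i$-th point. Put $c_\pi=\sum_i\varepsilon(i)e_{(i,a(i))}$, and define
$$\|y\|=\max_\pi|c_\pi^Ty| .$$
For uniformly random $\pi$, the values at any $d$ points are independent and uniform. In particular $\mathbf Ec_\pi c_\pi^T=I/q$, so this is a norm.

**2°. The bound (3) is large.** Draw $\pi$ at random. Split each group $(i,a(i))$ into $s/q$ equal parts, and put $\varepsilon(i)$ at one random position in each part. The resulting vector $V$ is $s$-sparse, and $BV=(s/q)c_\pi$ has norm $s$.

Given $\pi$, the upper block of $AV$ has mean zero, because $A_0\mathbf 1=0$. Its inner product with a unit vector is a sum of $s$ independent bounded terms. By RIP, the squares of their bounds sum to at most 1. By Hoeffding's inequality, this block is sub-Gaussian with an absolute constant.

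The lower block is $\sqrt{d/q}\,c_\pi$. Its inner product with a unit vector has $L_p$-norm at most $\sqrt p$ for all even $p$. For $p\le d$ this follows from $d$-wise independence and Khinchin's inequality. For $p>d$ it holds because the block has length $\sqrt d$.

Thus $\mathrm{Prob}\{|h^TAV|>t\}\le2\exp(-ct^2/\|h\|_2^2)$ for all $h\ne0$ and $t>0$. A nonzero column $h$ of an admissible matrix has $\|h\|_2\le2/3$. For a small absolute $c_1>0$, it follows that
$$\mathrm{Prob}\{c_1|h^TAV|>2\}\le e^{-1/\|h\|_2^2}\le\mathrm{Prob}\{|h^T\xi|>1\}.$$
By the union bound, some realization of $c_1V$ is feasible in (3). Hence $\mathfrak r[H]\ge c_1s$.

**3°. The minimax risk is small.** Generate three independent observations, as in Observation 2.3. The statements below hold with probability $1-o(1)$, uniformly over $x\in\mathcal X^s$.

From the first observation, compute the least squares estimate $\widetilde x$ over $\mathcal X^s$. The residual $u=x-\widetilde x$ is $2s$-sparse. The norm $\|Au\|_2$ is at most twice the largest length of a projection of the noise onto a span of $2s$ columns. So, by RIP, $\|u\|_2^2\lesssim s$. Subtract $A\widetilde x$ from the other two observations.

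In the second observation, consider the block corresponding to a group $\gamma$. Its squared length, less $3m_0$, equals
$$\|A_0u_\gamma\|_2^2+O\big(\sqrt{m_0\ln s}+\|A_0u_\gamma\|_2\sqrt{\ln s}\big),$$
simultaneously for all groups. Thresholding yields a set $\Gamma$ of groups such that $\|u_\gamma\|_2^2\ge\sqrt N$ on $\Gamma$ and $\|u_\gamma\|_2^2\lesssim\sqrt N$ outside $\Gamma$. In particular, $|\Gamma|\lesssim s/\sqrt N=d^5$.

For $\gamma\in\Gamma$, estimate $[Bu]_\gamma$ by the corresponding entry of the lower block of the third observation, divided by $\delta$. Outside $\Gamma$, estimate it by zero. Each $c_\pi$ involves $q$ groups, and $u$ is $2s$-sparse. By the Cauchy–Schwarz inequality, the groups outside $\Gamma$ contribute
$$\lesssim\big(sq\sqrt N\big)^{1/2}=s/\sqrt d$$
to the norm of the error.

It remains to bound the noise on $\Gamma$. These groups correspond to at most $D:=\max[2|\Gamma|,d]$ pairs (point, value). Call $\pi$ *heavy* if its graph contains more than $2\sqrt{dD}$ of these pairs. Two graphs share fewer than $d$ pairs. Hence $J=\lceil\sqrt{D/d}\,\rceil$ heavy polynomials would cover more than
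$$2J\sqrt{dD}-J^2d/2\ge D$$
pairs, which is impossible. So there are fewer than $J$ heavy polynomials.

By the Gaussian maximal inequality, the heavy polynomials contribute $\lesssim\sqrt q/\delta=s/\sqrt d$. There are at most $(2q)^d$ other polynomials, and each meets $\lesssim d^3$ groups of $\Gamma$. They contribute $\lesssim\sqrt{d\cdot d^3}/\delta=s/\sqrt d$.

Thus $\mathfrak R\lesssim s/\sqrt d$. Together with 2°, this proves the claim for any $\alpha'<1/(2j+10)$. $\square$
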